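# A short proof of the functional Hungarian coupling for the sequential empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jähnisch and Nussbaum coupled the uniform sequential empirical process with a discretized Kiefer-Müller process so that, for each Lipschitz function on the unit square taken separately, the error has an exponential tail on the scale $n^{-1/2}\log^7 n$. We give a short, self-contained proof of this theorem, with explicit constants and with $\log^7 n$ reduced to $(\log n)^{1/2}$. Sorting a bivariate sample removes the need for hypergeometric quantile inequalities, and one integration by parts takes the place of Tusnády's lemma.

Consider independent observations $x_1,\dots,x_n$ from the uniform law on $[0,1]$ and their sequential empirical process

$$\widehat G_n(s,t):=\frac1{\sqrt n}\sum_{i=1}^{[ns]}\big(1_{[0,t]}(x_i)-t\big),\qquad (s,t)\in[0,1]^2 .$$

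Its weak limit is the Kiefer-Müller process $K$, the continuous centered Gaussian process with covariance $(s\wedge s')(t\wedge t'-tt')$. At the times $s=i/n$, this limit has the law of $n^{-1/2}(B_1(t)+\dots+B_i(t))$, where $B_1,\dots,B_n$ are independent Brownian bridges.

Komlós, Major and Tusnády [15] showed that the two processes can be realized within uniform distance of order $n^{-1/2}\log^2 n$. The full proof by Castelle and Laurent-Bonvalot [6] depends on a delicate comparison of hypergeometric and normal quantiles. The binomial counterpart of that comparison is Tusnády's lemma (cf. [3]).

This note concerns the functional form of the problem, introduced by Jähnisch and Nussbaum [13]. Write $\mathcal H(1,L)$ for the set of functions $f:[0,1]^2\to\mathbb R$ that are bounded in absolute value by $L$ and are $L$-Lipschitz for the Euclidean distance. For such $f$ put

$$\widehat G_n(f):=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(i/n,x_i)-\int_0^1f(i/n,v)\,dv\Big),\qquad K_n(f):=\sum_{i=1}^n\int_0^1f(i/n,v)\,dB_i(v).$$

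**Theorem 1** *Let $n\ge2$. Independent uniform variables $x_1,\dots,x_n$ and independent Brownian bridges $B_1,\dots,B_n$ can be defined on one probability space in such a way that, for all $L>0$ and $x\ge0$,*

$$\sup_{f\in\mathcal H(1,L)}P\Big(|\widehat G_n(f)-n^{-1/2}K_n(f)|\ge 240\,L\,n^{-1/2}(\log n)^{1/2}\,x\Big)\le 10\,e^{-x}.$$

Theorem 1 of [13] asserts the bound $C_1\exp(-C_2x)$ at the threshold $n^{-1/2}\log^7(n)\,x$, with constants depending on $L$ only. Since $(\log n)^{1/2}\le 11\log^7n$ for $n\ge2$, it follows with $C_1=10$ and $C_2=1/(2640L)$.

Bounds for one function at a time are of interest in the asymptotic equivalence of statistical experiments, since Le Cam's distance can be estimated by coupling likelihood ratios and treating each parameter value separately (cf. [9], [12]). For that purpose [13] also states a second result, on finite classes, in terms of a smoothness measure $R_M$ whose definition is left to the thesis [11]. That result is neither used nor reproved here.

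The only earlier proof of Theorem 1 of [13] known to us is in [11]. We rely on its description in [13], according to which it starts from the hypergeometric quantile inequality. Hypergeometric laws arise because the times $i/n$ are deterministic, so that the number of observations in each time interval is prescribed. For independent points in the square, binomial splitting is enough. We therefore start from such points and obtain the $x_i$ by sorting on the first coordinate, as induced order statistics (cf. [1]). Each point then has to be moved by about $n^{-1/2}$ to reach the time grid. The resulting $n$ errors are conditionally independent and centered, so their sum is of order one. For the sup-norm problem, a passage from the bivariate empirical process to the Kiefer approximation is due to Castelle [4].

For independent points we use the dyadic scheme of [15], combined with Haar expansions as in Koltchinskii [14] and Rio [20]. Let $\mathcal D_0=\{(0,1]^2\}$. Obtain $\mathcal D_{j+1}$ by cutting each $Q\in\mathcal D_j$ into two equal half-open rectangles $Q^+$ and $Q^-$, halving the first coordinate for even $j$ and the second for odd $j$. Each $\mathcal D_j$ is a product grid whose $2^j$ cells have area $|Q|=2^{-j}$ and diameter at most $2\cdot2^{-j/2}$. Put $h_Q=1_{Q^+}-1_{Q^-}$. The Haar functions $|Q|^{-1/2}h_Q$ form an orthonormal basis of $L^2_0$, the space of square integrable functions on the unit square with integral zero. Theorem 1 will be deduced from the following coupling.

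**Theorem 2** *For each $n\ge1$ there exist, on one probability space, independent uniform points $(u_k,v_k)$, $k=1,\dots,n$, in the unit square and a linear isometry $\Gamma$ from $L_0^2$ into a space of centered jointly Gaussian variables, with the following property. If $h=\sum a_Qh_Q$ is a finite sum with $\sum a_Q^2\le A^2$, where $A>0$, then for all $x\ge0$*

$$P\Big(\Big|\sum_{k=1}^nh(u_k,v_k)-\sqrt n\,\Gamma(h)\Big|\ge32Ax\Big)\le3e^{-x}.$$

Estimates of this type are known. The closest are Theorem 2.1 of Rio [20] and its development for Lipschitz functions by Cattaneo and Yu [7], both of which rest on Tusnády's lemma. We prove Theorem 2 directly from two short lemmas. The argument needs no Stirling estimates, no exceptional events for the cell counts and no distinction between ranges of $x$. Beyond basic probability, we use only Hoeffding's lemma [10], that a centered variable $\xi$ with values in an interval of length $\ell$ satisfies $Ee^{\lambda\xi}\le e^{\lambda^2\ell^2/8}$, and the tail bound for independent sums that follows from it.

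The first lemma couples one binomial variable with a normal one. The uniform smoothing, the Stein kernel $\tau$ and the moment inequality (0.3) are due to Chatterjee [8], who obtains his coupling from the Schauder-Tychonoff fixed point theorem. Other routes to such bounds use Markov chains [16] or Ornstein-Uhlenbeck interpolation [17], [18]. Our simplification is that, for the explicit quantile coupling, (0.3) comes down to the inequality between the arithmetic and geometric means. A similar pairing of the derivative of a transport map with its reciprocal occurs in [2]. Below, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Lemma 1** *Let $S$ be a sum of $N\ge0$ independent symmetric signs, let $U$ be uniform on $(-1,1)$ and independent of $S$, and let $F_N$ be the distribution function of $S+U$. Then $Z=\Phi^{-1}(F_N(S+U))$ is standard normal, and for all $\sigma\ge0$ and $|\lambda|\le1/16$,*

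$$E\exp\big(\lambda(S-\sigma Z)\big)\le\exp\Big(\lambda^2\big(128+(\sqrt N-\sigma)^2\big)\Big).$$

**Proof.** Put $Y=S+U$ and $\pi_s=P(S=s)$ for $s\in\{-N,-N+2,\dots,N\}$. The density of $Y$ is $\rho(y)=\pi_s/2$ for $|y-s|<1$. Hence $Z$ is standard normal and $Y=T(Z)$, where $T=F_N^{-1}\circ\Phi$ is odd, bounded and Lipschitz. Except at finitely many points, $T'=\varphi/\rho(T)>0$.

The identity $2s\pi_s=(N-s+2)\pi_{s-2}-(N-s)\pi_s$ telescopes to $E[S;S>s]=(N-s)\pi_s/2$. For $|y-s|<1$ this gives

$$E[Y;Y>y]=\frac{\pi_s}2\Big(N-s+\int_y^{s+1}t\,dt\Big)=\rho(y)\tau(y),\qquad \tau(y):=N+\frac{1+s^2-y^2}2. \tag{0.1}$$

We have $\tau\ge0$ because $EY=0$. Also $|\tau(Y)-N|=|(1-U^2)/2-SU|\le|S|+1/2$.

Assume for now that $N\ge1$. Let $D(z)=T(z)-\sqrt N z$ and $w(z)=\int_z^\infty D(t)\varphi(t)\,dt$. By (0.1), $w=\big(\tau(T)/T'-\sqrt N\big)\varphi$ almost everywhere. Since $T'+\tau(T)/T'\ge2\sqrt{\tau(T)}$,

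$$wD'=\Big(\tau(T)+N-\sqrt N\Big(T'+\frac{\tau(T)}{T'}\Big)\Big)\varphi\le\Big(\sqrt{\tau(T)}-\sqrt N\Big)^2\varphi. \tag{0.2}$$

As $D$ grows linearly and $ED(Z)=0$, we have $w=O(\varphi)$ at $\pm\infty$. So for even $p\ge2$ we may integrate by parts, using $w'=-D\varphi$, and (0.2) gives

$$ED(Z)^p=(p-1)\int_{\mathbb R} D^{p-2}\,wD'\,dz\le(p-1)\,E\Big[D(Z)^{p-2}\big(\sqrt{\tau(Y)}-\sqrt N\big)^2\Big]. \tag{0.3}$$

Expanding the power shows that the even moments of $S$ are at most those of a sum of $N$ independent standard normals, so $\|S\|_p\le\sqrt{pN}$. Hölder's inequality applied to (0.3) now yields

$$\|D(Z)\|_p\le\sqrt p\,\big\|\sqrt{\tau(Y)}-\sqrt N\big\|_p\le\sqrt{p/N}\,\|\tau(Y)-N\|_p\le p+\sqrt p/2 .$$

Thus $X:=S-\sqrt NZ=D(Z)-U$ satisfies $\|X\|_p\le2p$ for all even $p\ge2$. This is also true for $N=0$, when $X=0$.

The law of $X$ is symmetric, and $p^p\le e^pp!$. Hence for $|\lambda|\le1/8$,

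$$Ee^{\lambda X}\le\sum_{k\ge0}(2e\lambda)^{2k}\le\frac1{1-32\lambda^2}\le e^{64\lambda^2}.$$

Finally, write $S-\sigma Z=X+(\sqrt N-\sigma)Z$ and apply the Cauchy-Schwarz inequality. $\square$

The second lemma is a routine exponential supermartingale bound; martingale methods for Hungarian error terms appear also in [5]. We shall apply it twice, once to the dyadic errors and once to the sorting errors.

**Lemma 2** *Let $(\mathcal F_k)_{k\ge0}$ be a filtration. For finitely many $k=1,2,\dots$, let $\xi_k$ be $\mathcal F_k$-measurable and $\eta_k$ be $\mathcal F_{k-1}$-measurable, with*

$$E[e^{\lambda\xi_k}\mid\mathcal F_{k-1}]\le e^{\lambda^2(128+\eta_k^2)}\quad(|\lambda|\le1/16),\qquad P(|\eta_k|>t)\le2e^{-t^2}\quad(t\ge0).$$

*If the constants $a_k$ satisfy $\sum a_k^2\le A^2$, where $A>0$, then $P(|\sum a_k\xi_k|\ge32Ax)\le3e^{-x}$ for all $x\ge0$.*

**Proof.** We may suppose that not all $a_k$ vanish and, after decreasing $A$ and rescaling, that $\sum a_k^2=A^2=1/256$. Put $M=\sum a_k\xi_k$ and $V=\sum a_k^2(128+\eta_k^2)$. Successive conditioning gives $Ee^{M-V}\le1$. By convexity, with the weights $256a_k^2$,

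$$Ee^V\le e^{1/2}\max_kEe^{\eta_k^2/256}\le e^{1/2}(1+2/255)<2 .$$

The Cauchy-Schwarz inequality gives $Ee^{M/2}\le\sqrt2$, and the same holds for $-M$. Hence $P(|M|\ge2x)\le2\sqrt2\,e^{-x}$, which is the claim since $32A=2$. $\square$

**Proof of Theorem 2.** Take independent uniform points $(u_k,v_k)$ and, independently of them, independent variables $U_Q$ uniform on $(-1,1)$, one for each cell of each level. Let $N_Q$ be the number of points in $Q$, and put

$$S_Q=\sum_{k=1}^nh_Q(u_k,v_k),\qquad Z_Q=\Phi^{-1}\big(F_{N_Q}(S_Q+U_Q)\big),\qquad\sigma_Q=\sqrt{n|Q|}.$$

List the cells level by level as $Q_1,Q_2,\dots$. Let $\mathcal F_l$ be generated by the variables $U_Q$ and $h_Q(u_k,v_k)$ with $k\le n$ and $Q\in\{Q_1,\dots,Q_l\}$.

For $Q=Q_l$, the $\sigma$-field $\mathcal F_{l-1}$ determines which points lie in $Q$, and given $\mathcal F_{l-1}$ these points are independent and uniform on $Q$. So the conditional law of $(S_Q,U_Q,Z_Q)$ is that of Lemma 1 with $N=N_Q$. In particular $Z_Q$, which is $\mathcal F_l$-measurable, is standard normal and independent of $\mathcal F_{l-1}$. The $Z_Q$ are therefore independent, and $\Gamma(h_Q):=|Q|^{1/2}Z_Q$ extends to a Gaussian isometry on $L_0^2$. For $h=\sum a_Qh_Q$ we have

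$$\sum_{k=1}^nh(u_k,v_k)-\sqrt n\,\Gamma(h)=\sum_Qa_Q(S_Q-\sigma_QZ_Q).$$

We apply Lemma 2 with $\xi_Q=S_Q-\sigma_QZ_Q$ and $\eta_Q=\sqrt{N_Q}-\sigma_Q$. Its first hypothesis is Lemma 1. The second is a classical form of Chernoff's bound (cf. [19]), which we verify. Write $\sigma=\sigma_Q$. The count $N_Q$ is binomial with mean $\sigma^2$, so $E\theta^{N_Q}\le e^{\sigma^2(\theta-1)}$ for $\theta>0$. For $b>0$ take $\theta=b/\sigma$. Since $\log\theta\ge1-1/\theta$,

$$E\theta^{N_Q-b^2}\le\exp\big(\sigma^2(\theta-1)-b^2(1-1/\theta)\big)=e^{-(b-\sigma)^2}.$$

By Markov's inequality this bounds $P(\sqrt{N_Q}\ge b)$ if $b\ge\sigma$, and $P(\sqrt{N_Q}\le b)$ if $b\le\sigma$. Hence $P(|\eta_Q|>t)\le2e^{-t^2}$, and Lemma 2 completes the proof. $\square$

**Proof of Theorem 1.** We work on the space of Theorem 2. Let $r_k$ be the rank of $u_k$ among $u_1,\dots,u_n$; ties have probability zero. With $I_i=((i-1)/n,i/n]$, define

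$$x_{r_k}:=v_k,\qquad B_i(t):=\sqrt n\,\Gamma\big(1_{I_i}\otimes(1_{[0,t]}-t)\big).$$

These definitions involve neither $f$ nor $L$. The ranks are independent of $(v_1,\dots,v_n)$, so the $x_i$ are independent and uniform. The $B_i$ are centered and jointly Gaussian with $EB_i(t)B_j(t')=\delta_{ij}(t\wedge t'-tt')$. Passing to continuous modifications, we obtain independent Brownian bridges. For each $\psi\in L^2[0,1]$,

$$\int_0^1\psi\,dB_i=\sqrt n\,\Gamma\Big(1_{I_i}\otimes\Big(\psi-\int_0^1\psi\Big)\Big)\quad\text{a.s.}, \tag{0.4}$$

because this holds for step functions and both sides are $L^2$-continuous in $\psi$.

Fix $f\in\mathcal H(1,L)$ and let $g(s,t)=f(s,t)-\int_0^1f(s,v)\,dv$. This function is $2L$-Lipschitz. Let $\tilde g(s,t)=g(i/n,t)$ for $s\in I_i$. Let $\bar g$ be obtained by averaging $g$ over each cell of $\mathcal D_m$, where $m=\lceil\log_2n\rceil$. Then

$$|g-\tilde g|\le2L/n,\qquad|g-\bar g|\le4L/\sqrt n. \tag{0.5}$$

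For every fixed $s\in(0,1]$, each of $g$, $\tilde g$ and $\bar g$ has integral zero in $t$. For $\bar g$ this holds because $\mathcal D_m$ is a product grid.

We have $\sqrt n\,\widehat G_n(f)=\sum_kg(r_k/n,v_k)$, and $K_n(f)=\sqrt n\,\Gamma(\tilde g)$ by (0.4). Therefore $\sqrt n\,\widehat G_n(f)-K_n(f)=\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=\sum_{k=1}^n\big(g(r_k/n,v_k)-\bar g(u_k,v_k)\big),\qquad\Delta_2=\sum_{k=1}^n\bar g(u_k,v_k)-\sqrt n\,\Gamma(\bar g),\qquad\Delta_3=\sqrt n\,\Gamma(\bar g-\tilde g).$$

*The sorting error.* Put

$$\xi_k=\frac{\sqrt n}{2L}\big(g(r_k/n,v_k)-\bar g(u_k,v_k)\big),\qquad\eta_k=\frac1{\sqrt n}\sum_{l\ne k}\big(1_{\{u_l<u_k\}}-u_k\big).$$

Hoeffding's inequality, applied conditionally on $u_k$, gives $P(|\eta_k|>t)\le2e^{-2t^2}$. Since $r_k-nu_k=\sqrt n\,\eta_k+1-u_k$, the Lipschitz property and (0.5) give

$$|\xi_k|\le\sqrt n\,|r_k/n-u_k|+2\le|\eta_k|+3.$$

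Now use the filtration $\mathcal G_k=\sigma(u_1,\dots,u_n,v_1,\dots,v_k)$. The variable $\eta_k$ is $\mathcal G_0$-measurable and $\xi_k$ is $\mathcal G_k$-measurable. Moreover $E[\xi_k\mid\mathcal G_{k-1}]=0$, because $g$ and $\bar g$ integrate to zero in their second argument. By Hoeffding's lemma,

$$E[e^{\lambda\xi_k}\mid\mathcal G_{k-1}]\le e^{\lambda^2(|\eta_k|+3)^2/2}\le e^{\lambda^2(9+\eta_k^2)}.$$

Lemma 2 with $a_k=2L/\sqrt n$ and $A=2L$ gives $P(|\Delta_1|\ge64Lx)\le3e^{-x}$.

*The dyadic error.* We have $\bar g=\sum_{j<m}\sum_{Q\in\mathcal D_j}a_Qh_Q$, where $a_Q$ is half the difference between the averages of $g$ over $Q^+$ and $Q^-$. For $Q\in\mathcal D_j$ it follows that $|a_Q|\le L\operatorname{diam}Q\le2L\,2^{-j/2}$. Each of the $m$ levels thus contributes at most $4L^2$ to $\sum a_Q^2$, and Theorem 2 gives $P(|\Delta_2|\ge64L\sqrt m\,x)\le3e^{-x}$.

*The Gaussian error.* By (0.5), $\Delta_3$ is centered normal with standard deviation at most $6L$. Hence $P(|\Delta_3|\ge6Lx)\le2e^{1/2}e^{-x}\le4e^{-x}$.

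Adding the three bounds, we obtain

$$P\big(|\sqrt n\,\widehat G_n(f)-K_n(f)|\ge134L\sqrt m\,x\big)\le10e^{-x}.$$

Since $m\le2\log_2n\le3\log n$ for $n\ge2$, and $134\sqrt3<240$, the theorem follows. $\square$
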